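# Multiscale Certified Variance Reduction for Composite Regularization: Near-Optimal Complexity for All Weights and All Confidence Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a strongly convex average of $n$ smooth losses plus a weighted sum of $K$ Lipschitz regularisers, each accessed through its proximal operator. The methods APA-SVRG and APA-SAGA of Liu, Xu, Guo, and Sheng reach expected error $\epsilon$ in $\mathcal O(n\log\frac1\epsilon+m_0\frac1\epsilon)$ iterations. We give a method whose output is always $\epsilon$-accurate. With probability $1-\delta$, it uses a number of gradients logarithmic in $1/\epsilon$ and, up to lower-order terms and a factor $\log^2(n+K)$,
$$\min\{P',\ P+P'^{2/3}\log^{1/3}(1/\delta)\}$$
proximal calls. Here $P$ and $P'$ are the $\ell_{2/3}$ and $\ell_{1/2}$ quasi-norms of the weighted Lipschitz constants, divided by $\sqrt{\mu\epsilon}$. We also prove lower bounds for arbitrary randomized algorithms. For small $\epsilon$, the results determine the proximal complexity up to powers of $\log(n+K)$, for all weights, all Lipschitz constants and all $\delta\in[0,1/3]$.

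## Introduction

Structured sparse models, such as overlapping group lasso and graph-guided fused lasso, lead to the problem
$$\min_{x\in\mathbb R^d}F(x)=\frac1n\sum_{i=1}^nf_i(x)+\sum_{k=1}^Kw_kr_k(x).\tag{1}$$
Each $r_k$ has a cheap proximal operator, but their sum does not. Liu et al. (2019) combine the proximal average (Yu 2013) with variance reduction and a decreasing stepsize. Their main theorems give expected error $\epsilon$ at iteration complexity $\mathcal O(n\log\frac1\epsilon+m_0\frac1\epsilon)$, where $m_0$ is the length of the first inner loop. Every iteration calls all $K$ proximal operators.

Better rates in expectation are known. Mishchenko and Richtárik (2019) and Condat, Gasanov, and Richtárik (2025) obtain $\mathcal O(1/t^2)$ for the squared distance to the solution. For an average of $K$ terms that are $G$-Lipschitz and $\mu$-strongly convex, Woodworth and Srebro (2016) show that the leading term of the complexity is $\sqrt KG/\sqrt{\mu\epsilon}$ with randomization and $KG/\sqrt{\mu\epsilon}$ without it. Their randomized upper bound combines Katyusha (Allen-Zhu 2017) with adaptive smoothing (Allen-Zhu and Hazan 2016). Wang and Zhang (2022) treat smooth terms with unequal constants. Sliding methods separate the costs of two parts of an objective (Lan and Ouyang 2016; Ivanova et al. 2020).

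To reach failure probability $\delta$ from a bound in expectation, one usually repeats the run, which multiplies the cost by $\Lambda=\ln(1/\delta)$. The direct tail bounds of Zhu, Heath, and Mitra (2026) concern unaccelerated methods for smooth sums. These results do not tell us how often each term of (1) must be queried at a given confidence level.

In this paper we address that question. Let $L_k$ be the Lipschitz constant of $r_k$, let $G_k=w_kL_k$, and define
$$P=\frac{(\sum_kG_k^{2/3})^{3/2}}{\sqrt{\mu\epsilon}},\qquad P'=\frac{(\sum_kG_k^{1/2})^{2}}{\sqrt{\mu\epsilon}},\qquad \Psi_\Lambda(U,U')=\min\{U',\,U+U'^{2/3}\Lambda^{1/3}\}.\tag{2}$$
Our method makes about $\Psi_\Lambda(P,P')$ proximal calls, and its gradient count obeys a law of the same form (Theorem 2). This has three consequences.

- The $1/\epsilon$ of Liu et al. becomes $\log(1/\epsilon)$ for gradients and $1/\sqrt\epsilon$ for proximal calls.
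- Weak terms are queried rarely, even at high confidence. Always $P\le\sqrt K\sum_kG_k/\sqrt{\mu\epsilon}$, and for $G_k\propto k^{-2}$ it is smaller by a factor of order $\sqrt K$.
- A failure probability as small as $\exp(-P^3/P'^2)=\exp(-\Theta(\epsilon^{-1/2}))$ costs only a constant factor in proximal calls. Beyond that, the cost grows as $\Lambda^{1/3}$ until it reaches the zero-error value $P'$.

Theorem 3 gives nearly matching lower bounds. The upper bounds carry a factor $\log^2(n+K)$, so for equal $G_k$, constant $\delta$ and $n=\mathcal O(K)$ they do not improve the total count of smoothed Katyusha.

The main difficulty is that the terms are sampled at many different rates, and unlucky samples must be detected without querying the slower terms. We solve this with a test that involves only one group of terms.

Below we first fix the setting, then present the algorithms with their analysis, and finally prove the lower bounds.

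**Notation.** Norms are Euclidean, $F^*=\min F$ and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants that may change from line to line. From now on, $\mathcal O$ and $\Omega$ hide only absolute constants. The *tangent* of $h$ at $u$ is the affine function $h(u)+\langle\nabla h(u),\cdot-u\rangle$.

## Background and Related Work

### Problem Formulation

The weights are positive and sum to one. We keep the assumptions of Liu et al.

**Assumption 1.** *Every $f_i$ is $L$-smooth.*

**Assumption 2.** *Every $f_i$ is $\mu$-strongly convex.*

**Assumption 3.** *Every $r_k$ is convex and $L_k$-Lipschitz.*

We order the terms so that $G_1\ge\dots\ge G_K>0$. We write $P_-,P'_-$ for the quantities in (2) with the sums restricted to $k\ge2$. An algorithm is given all these constants and a point with $F-F^*\le\Delta$, where $\Delta>\epsilon$. Put $\kappa=L/\mu$ and $S=\lceil\log_2(\Delta/\epsilon)\rceil$.

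A *gradient call* returns the value and gradient of one $f_i$. A *proximal call* returns
$$\mathrm{prox}^\gamma_{r_k}(x)=\arg\min_u\Big\{r_k(u)+\frac1{2\gamma}\|u-x\|^2\Big\}$$
and the value of $r_k$ there. Unlike APA-SVRG, our method uses the function values.

### Variance Reduction and Concentration

SVRG (Johnson and Zhang 2013) samples differences between the current gradients and the gradients at a snapshot. These differences are controlled by a standard inequality (Nesterov 2004): if $h$ is convex and $\ell$-smooth, then
$$\frac1{2\ell}\|\nabla h(x)-\nabla h(u)\|^2\le h(x)-h(u)-\langle\nabla h(u),x-u\rangle.\tag{3}$$
For tail bounds we use the Bernstein form of Theorem 3.4 of Pinelis (1994).

**Lemma 1.** *Let $d_1,\dots,d_\nu$ be martingale differences in a Euclidean space, with $\|d_t\|\le b$ and $\sum_t\mathbb E_{t-1}\|d_t\|^2\le v$. For $q>0$, with probability at least $1-2e^{-q}$, all partial sums have norm at most $\sqrt{2qv}+qb$.*

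If $q\ge\nu$, the conclusion holds surely, by the triangle inequality. We also need a version whose scale is not known in advance.

**Lemma 2.** *Let $d_1,\dots,d_\nu$ be martingale differences, and let $R_1\le\dots\le R_\nu$ be predictable, with $q\|d_t\|\le R_t$ and $q\sum_{s\le t}\mathbb E_{s-1}\|d_s\|^2\le R_t^2$. With probability at least $1-2\nu e^{-q}$, and surely if $q\ge\nu$, we have $\|\sum_{s\le t}d_s\|\le10R_t$ for all $t$.*

*Proof.* For each $t_0$, apply Lemma 1 conditionally to the sum that starts at $t_0$ and stops before $R_t$ exceeds $2R_{t_0}$. Its partial sums have norm at most $5R_{t_0}$. Take a union bound over $t_0$. Now split $1,\dots,t$ greedily into such stretches. Their starting scales at least double, so they sum to at most $2R_t$. □

### Proximal Average and Smoothing

Let $M^\gamma_{r_k}(x)$ be the minimum value in the definition of $\mathrm{prox}^\gamma_{r_k}(x)$. This Moreau envelope is convex and $1/\gamma$-smooth. It satisfies (see Woodworth and Srebro 2016, Lemma 1)
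$$\nabla M^\gamma_{r_k}(x)=\frac{x-\mathrm{prox}^\gamma_{r_k}(x)}\gamma,\qquad 0\le r_k-M^\gamma_{r_k}\le\frac{\gamma L_k^2}2.\tag{4}$$
One proximal call thus gives its value and gradient. The proximal average is the function whose envelope is $\sum_kw_kM^\gamma_{r_k}$. We work with the envelopes directly, and give each its own $\gamma$.

## Multiscale Certified Variance Reducing Methods

We first build a routine for smooth terms, MC-SVRG, and then apply it to smoothed versions of (1).

Several ingredients come from earlier work. Coupling the query points to the snapshot is the device of Katyusha. Paying for errors with a Bregman divergence at the snapshot appears there and in RECAPP (Carmon et al. 2022). Proximal centres on several time scales are used by Zhang and Jaillet (2025). Sums of tangents are classical accuracy certificates (Nemirovski, Onn, and Rothblum 2010).

### Multiscale Certified SVRG

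Let $H=\phi+\sum_gh_g$ be $\mu$-strongly convex with minimizer $x^*$, where $\phi$ is finite and convex. Each *group* $h_g$ is a sum of $\nu_g$ convex $\ell_g$-smooth terms and has a budget $N_g\ge2$. The numbers $\nu_g$ and $N_g$ are powers of two, and at most two groups have the same budget.

**Time scales.** Let $T=\max_g\nu_gN_g$. The intervals of *depth* $j$ split $\{1,\dots,T\}$ into $2^j$ equal parts. The *epochs* of group $g$ are the intervals of depth $\log_2N_g$, and its *blocks* are those of depth $\log_2(\nu_gN_g)$. A depth is *active* if it lies between these two, inclusively, for some group. Let $D$ bound both the number of groups and the number of active depths. Then $\nu_g\le2^{D-1}$.

Put $A=16D/\mu$, $A_t=At^2/T^2$ and $a_t=A_t-A_{t-1}$. Starting from $x_0$, the method generates $z_1,\dots,z_T$. We write
$$a_I=\sum_{t\in I}a_t,\qquad z_I=\frac1{a_I}\sum_{t\in I}a_tz_t,\qquad x_t=z_{\{1,\dots,t\}}.$$
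Each interval $I$ of active depth has a centre $c_I$. The first centre at each such depth is $x_0$. Define
$$E_I=\sum_{t\in I}\frac{a_t}{a_I}\|z_t-z_I\|^2+\frac12\|z_I-c_I\|^2.$$

**One epoch.** Fix a group $h=\sum_{i=1}^\nu h_i$, dropping the index $g$, and one of its epochs $I$. Let $A^-,x^-$ and $A^+,x^+$ be the values of $A_t,x_t$ just before $I$ and at its end. With $\tau=a_I/A^+$ we have $x^+=(1-\tau)x^-+\tau z_I$. For a block $B\subseteq I$ set
$$\omega_B=a_B/a_I,\qquad u_B=(1-\tau)x^-+\tau c_B.$$
Let $y$ be the point $u_B$ of the first block, and let $Y_i(u)=\nabla h_i(u)-\nabla h_i(x^-)$. During $B$, the group uses the estimator
$$v_B=\nabla h(x^-)+\frac{Y_i(u_B)}{\pi_i},\qquad i\sim\pi,\qquad \pi_i=\frac1{2\nu}+\frac{\|Y_i(y)\|^2}{2\Theta^2},\tag{5}$$
where $\Theta^2=\sum_i\|Y_i(y)\|^2$. If $\Theta=0$, we take $\pi$ uniform.

At the end of the epoch, draw blocks $B(1),\dots,B(\nu)$ independently from $\omega$. Let $l$ be the sum over $i$ of the tangents of $h_i$ at $u_{B(i)}$, so that $l\le h$. Put
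$$W=\frac1{2\ell}\sum_i\|Y_i(u_{B(i)})\|^2,\qquad e=\sum_Ba_Bv_B-a_I\nabla l.$$
Let $\mathcal E$ be the sum of $E_J$ over the dyadic intervals $J\subseteq I$ that contain a block. The group's *test* is
$$A^+(h-l)(x^+)-\sum_Ba_B\langle v_B,z_B-z_I\rangle+\|e\|^2\le\frac{A^+W}8+\frac{\mathcal E}D.\tag{6}$$
It costs $\mathcal O(\nu)$ calls to this group and none to any other.

**Algorithm 1: MC-SVRG.** Call Run$(\{1,\dots,T\})$ and return $x_T$. Abort as soon as the lengths $|I|$ of the rejected attempts sum to more than $T$. The procedure Run$(I)$ is as follows, where steps 1–4 form one *attempt*.

1. For each group with epoch $I$, compute $\nabla h(x^-)$ and $\pi$.
2. For each group with block $I$, draw its current estimator $v_g$ by (5).
3. If $|I|>1$, call Run on the left half of $I$ and then on the right half. If $I=\{t\}$, set
$$z_t=\arg\min_z\Big\{\phi(z)+\sum_g\langle v_g,z\rangle+\sum_{J\ni t,\ J\text{ active}}\frac{\|z-c_J\|^2}{2a_J}\Big\}.$$
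4. For each group with epoch $I$, draw $l$ and check (6). If a test fails, *reject*: restore all variables to their values on entry and return to step 1 with fresh randomness.
5. If $I$ is active, set the next centre at its depth to $z_I$ plus the vectors $e$ of the groups with epoch $I$.

For $\Lambda\in[1,\infty]$ and a large absolute constant $C_0$, we require every group to satisfy
$$N_g^2\ge C_0D^3\,\frac{\ell_g}\mu\,\min\Big\{\nu_g,\ D+\frac\Lambda{N_g}\Big\}.\tag{7}$$

The $k$-th interval of depth $j$ has weight $A(2k-1)4^{-j}$. Hence each half of an interval carries at least a quarter of its weight, and
$$\omega_B\le\frac2\nu,\qquad \eta:=\frac{a_I^2}{A^+}\le\frac{4A}{N^2},\qquad A^-\ge\frac{A^+}4\ \text{ except in the first epoch.}\tag{8}$$
The theorem for MC-SVRG rests on the following lemma.

**Lemma 3.** *Assume (7) and disregard the abort rule. Whatever the variables are on entry, an attempt at $I$ is rejected with probability at most $2^{-D-2}\exp(-4\Lambda|I|/T)$.*

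*Proof.* We use induction on $|I|$. Fix a group with epoch $I$, and put
$$p=8D+4\Lambda/N,\qquad q=\min\{p,\nu\},\qquad\sigma=q\ell.$$
By (7) and (8), $D^2\sigma\eta\le512/C_0$.

*Step 1: inner rejections.* Fewer than $2^D$ dyadic intervals $J\subsetneq I$ contain a block. The outcome of Run$(J)$ is that of one attempt conditioned on acceptance. By induction, its law is at most $(1-2^{-D-2})^{-1}$ times the law of one attempt. Ignore the tests at all these $J$, and call the resulting attempt at $I$ *raw*. Every event has probability at most twice its raw probability.

In the raw attempt, $u_B$ is determined before $v_B$ is drawn, and $v_B$ is never redrawn. So $\xi_B=v_B-\nabla h(u_B)$ is a martingale difference sequence. We show that the raw attempt fails (6) with probability at most $12\nu e^{-p}$. This suffices, because at most two groups are tested and $48\nu e^{-8D}\le2^{-D-2}$.

*Step 2: a deterministic bound.* Put $\hat u_B=(1-\tau)x^-+\tau z_B$ and
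$$\rho^2=\max_B\|u_B-x^+\|^2+\sum_B\|\hat u_B-u_B\|^2.$$
If $J'$ is a half of $J$, Jensen's inequality gives $\|z_{J'}-z_J\|^2\le4E_J$. Following the chain from $I$ down to $B$ gives $\|z_B-z_I\|^2\le4D\mathcal E$. Also $\|z_B-c_B\|^2\le2E_B$. Therefore
$$\rho^2\le14D\tau^2\mathcal E=14D\eta\,\mathcal E/A^+.\tag{9}$$

Let $\bar l$ be the $\omega$-average of the tangents of $h$ at the points $u_B$. Since $x^+=\sum_B\omega_B\hat u_B$ and $h$ is $\nu\ell$-smooth,
$$h(x^+)\le\sum_B\omega_Bh(\hat u_B)\le\bar l(x^+)+\sum_B\omega_B\langle\nabla h(u_B),\hat u_B-x^+\rangle+\ell\rho^2.$$
So the left side of (6), divided by $A^+$, is at most
$$\ell\rho^2+(\bar l-l)(x^+)-\sum_B\omega_B\langle\xi_B,\hat u_B-x^+\rangle+2\eta\Big\|\sum_B\omega_B\xi_B\Big\|^2+2\eta\|\nabla\bar l-\nabla l\|^2.\tag{10}$$

*Step 3: the estimators.* Define
$$V_B=\frac1{2\ell}\sum_i\|Y_i(u_B)\|^2,\qquad\bar W=\sum_B\omega_BV_B,\qquad Z^2=\sigma(\bar W+\sigma\rho^2).$$
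We have $\pi_i\ge1/(2\nu)$, and the AM–GM inequality gives $\|Y_i(y)\|\le\sqrt\nu\,\Theta\pi_i$. Thus, conditionally on the past,
$$\mathbb E\|\omega_B\xi_B\|^2\le8\ell\omega_BV_B,\qquad\|\omega_B\xi_B\|\le4\Theta/\sqrt\nu+8\ell\|u_B-y\|.$$
Number the blocks $1,\dots,\nu$, and put $\rho_t=\max_{B\le t}\|u_B-y\|\le2\rho$. Lemma 2 applies to $M_t=\sum_{B\le t}\omega_B\xi_B$ with
$$R_t=\Big(8\sigma\sum_{B\le t}\omega_BV_B\Big)^{1/2}+\frac{4q\Theta}{\sqrt\nu}+8\sigma\rho_t.$$
Comparing $y$ with a point $u_B$ that minimizes $V_B$ gives $\Theta\le\sqrt{2\ell\bar W}+2\sqrt\nu\,\ell\rho$. Since $q\le\nu$, it follows that $R_\nu\le CZ$. Hence $\|M_\nu\|\le CZ$.

Apply Lemma 2 twice more:

- to $\omega_B\langle\xi_B,u_B-y\rangle$, with scale $R_t\rho_t$;
- to $\omega_B\langle\xi_B,M_{B-1}\rangle\mathbf 1\{\|M_{B-1}\|\le10R_B\}$, with scale $10R_t^2$.

When all three conclusions hold, the indicators equal one. Then
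$$\Big|\sum_B\omega_B\langle\xi_B,u_B-y\rangle\Big|\le CZ\rho,\qquad\sum_B\|\omega_B\xi_B\|^2=\|M_\nu\|^2-2\sum_B\omega_B\langle\xi_B,M_{B-1}\rangle\le CZ^2.$$
Write $\hat u_B-x^+=(\hat u_B-u_B)+(u_B-y)+(y-x^+)$, and use Cauchy–Schwarz on the first part. The third term of (10) is then at most $CZ\rho$.

*Step 4: the certificate.* Condition on the trajectory. Then $l$ is a sum of $\nu$ independent tangents and has mean $\bar l$. Their centred slopes have norm at most $2\ell\rho$ and total variance at most $2\ell\bar W$. By convexity, the tangents of $h_i$ at $u_B$ and $u_{B'}$ differ at $x^+$ by at most $\rho\|\nabla h_i(u_B)-\nabla h_i(u_{B'})\|$. So their centred values at $x^+$ are bounded by $2\ell\rho^2$ and have total variance at most $2\ell\bar W\rho^2$. Two applications of Lemma 1 give
$$\|\nabla l-\nabla\bar l\|\le CZ,\qquad|(l-\bar l)(x^+)|\le CZ\rho.$$

Next we compare $W$ with its mean $\bar W$. If $\max_B\|Y_i(u_B)\|\ge4\ell\rho$, the minimum over $B$ is at least half the maximum. The $i$-th summand of $W$ is then at least a quarter of its mean. The remaining summands lie in $[0,8\ell\rho^2]$. By Lemma 1, their sum is at least half its mean minus $C\sigma\rho^2$. Hence $Z^2\le C\sigma(W+\sigma\rho^2)$.

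*Step 5: conclusion.* The six applications of Lemmas 1 and 2 fail with total probability at most $12\nu e^{-p}$ if $q=p$, and never if $q=\nu$. When they hold and $C_0$ is large, (10) is at most
$$C(Z\rho+\eta Z^2)\le\frac W8+C\sigma\rho^2\le\frac W8+\frac{\mathcal E}{DA^+}.$$
Here we used Young's inequality, (9), and $D^2\sigma\eta\le512/C_0$. This is (6). □

**Theorem 1 (MC-SVRG).** *Under (7), Algorithm 1 makes $\mathcal O(\nu_gN_g)$ calls to the terms of each group $g$, and at most $2T$ proximal calls to $\phi$. It aborts with probability at most $e^{-\Lambda}$. Whenever it does not abort,*
$$H(x_T)-H(x^*)\le\tfrac18\big(H(x_0)-H(x^*)\big).$$

*Proof. Cost.* A rejection moves the current time back by $|I|$, so at most $2T$ points $z_t$ are computed. Hence at most $2^{j+1}+1$ attempts start at depth $j$. A group spends $\mathcal O(\nu_g)$ calls per epoch attempt and $\mathcal O(1)$ per block attempt.

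*Probability of aborting.* If $\Lambda=\infty$, Lemma 3 shows that no attempt is rejected. Otherwise, disregard the abort rule, and let $X_I$ be the total length of the attempts rejected within Run$(I)$, divided by $T$. Let $k_I\le D$ count the epoch depths that are at least the depth of $I$. Put $\zeta=4\Lambda|I|/T$. We claim that, given the state on entry and the retained trajectory,
$$\mathbb E\,e^{2\Lambda X_I}\le\exp\big(\zeta k_I/(4D)\big).$$

We use induction on $|I|$. Later computations depend on a finished call only through its retained trajectory. So, given the retained trajectory of an attempt, the bounds for its two halves multiply. This proves the claim if $I$ is not an epoch.

If $I$ is an epoch, its attempts are independent and identically distributed, with rejection probability $\beta\le2^{-D-2}e^{-\zeta}$. A rejected attempt contributes a factor $e^{\zeta/2}$ for its own length, and an expected factor at most $e^{\zeta/2}$ for its inner rejections. All rejected attempts together contribute at most
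$$\frac{1-\beta}{1-\beta e^\zeta}\le1+2^{-D-1}\zeta\le e^{\zeta/(4D)}.$$
This proves the claim. For the whole interval it gives $\mathbb Ee^{2\Lambda X}\le e^\Lambda$, so $\Pr(X>1)\le e^{-\Lambda}$.

*Accuracy.* Consider the retained trajectory. Multiply the optimality condition for $z_t$ by $a_t(z_t-x^*)$ and sum over $t$. By convexity of $\phi$,
$$0\ge A\big(\phi(x_T)-\phi(x^*)\big)+\sum_g\sum_Ba_B\langle v_B,z_B-x^*\rangle+\sum_{I\text{ active}}\Big(E_I+\tfrac12\|z_I-x^*\|^2-\tfrac12\|c_I-x^*\|^2\Big).$$
The next centre $c'$ is $z_I$ plus at most two vectors $e$. Hence
$$\tfrac12\|z_I-x^*\|^2\ge\tfrac12\|c'-x^*\|^2-\sum_e\big(\langle e,z_I-x^*\rangle+\|e\|^2\big).$$
The centres now telescope at each depth. Using the definition of $e$, we obtain
$$\frac D2\|x_0-x^*\|^2\ge A\big(\phi(x_T)-\phi(x^*)\big)+\sum_{I\text{ active}}E_I+\sum_g\sum_{\text{epochs }I}\Gamma_{g,I},$$
where
$$\Gamma_{g,I}=\sum_Ba_B\langle v_B,z_B-z_I\rangle-\|e\|^2+a_I\big(l(z_I)-l(x^*)\big).$$
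Since $a_Il(z_I)=A^+l(x^+)-A^-l(x^-)$, the test (6) yields
$$\Gamma_{g,I}\ge A^+h(x^+)-A^-h(x^-)-a_Ih(x^*)-\frac{\mathcal E}D+\Big[A^-(h-l)(x^-)+a_I(h-l)(x^*)-\frac{A^+W}8\Big].$$

By (3), $W\le(h-l)(x^-)$. So by (8) the bracket is nonnegative after the first epoch. In the first epoch, $A^+=a_I\le A/4$. There (3) gives $W\le2b_g+2(h-l)(x^*)$, where
$$b_g=h_g(x_0)-h_g(x^*)-\langle\nabla h_g(x^*),x_0-x^*\rangle.$$
The bracket is then at least $-Ab_g/16$.

Optimality of $x^*$ gives $\sum_gb_g\le H(x_0)-H(x^*)$. Each $E_J$ occurs in at most $D$ of the sums $\mathcal E$. Summing over groups and epochs therefore gives
$$A\big(H(x_T)-H(x^*)\big)\le\frac D2\|x_0-x^*\|^2+\frac A{16}\big(H(x_0)-H(x^*)\big).$$
Strong convexity and $A=16D/\mu$ complete the proof. □

### Adaptive Smoothing with MC-SVRG

Fix $D=2\lceil\log_2(n+K)\rceil+8$. The losses and the regularisers form two families, which we group separately by the next lemma.

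**Lemma 4.** *Consider $M$ convex terms with smoothness constants $\mu\kappa_i$. Put $U=\sum_i\kappa_i^{1/2}$ and $U'=(\sum_i\kappa_i^{1/3})^{3/2}$. After adding zero terms, they can be split into groups with distinct budgets that satisfy (7), use at most $\log_2M+4$ active depths, and obey*
$$\sum_g\nu_gN_g=\mathcal O\Big(M+\min\{D^2U',\ D^2U+DU'^{2/3}\Lambda^{1/3}\}\Big).\tag{11}$$

*Proof.* For a parameter $\Lambda'$ and a large constant $C_1$, let
$$t_i=2+C_1\big(D^2\kappa_i^{1/2}+D(\kappa_i\Lambda')^{1/3}\big),$$
and let $\bar t$ be the mean of the $t_i$. Give term $i$ the budget $\max\{t_i,\bar t\}$, rounded up to a power of two. Group the terms with equal budgets, and pad each group to a power of two.

Then $N_g^2\ge C_0D^3(\ell_g/\mu)(D+\Lambda'/N_g)$, and
$$\sum_g\nu_gN_g\le8M\bar t\le C(M+D^2U+DU'^{2/3}\Lambda'^{1/3}).$$
Since $\bar t\le N_g\le\nu_gN_g\le8M\bar t$, the bound on active depths follows.

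Let $\Lambda_*=C_2(M+D^2U')$ and take $\Lambda'=\min\{\Lambda,\Lambda_*\}$. Because $U\le U'$, the displayed sum is at most $\Lambda_*$ when $C_2$ is large. This proves (11). If $\Lambda'=\Lambda$, then (7) is immediate. If $\Lambda'=\Lambda_*$, then $\nu_g\le\Lambda'/N_g$, which also gives (7). □

**Algorithm 2: Adaptive MC-SVRG.** Set
$$\lambda_k=\frac12\left(\frac{G_k^{2/3}}{\sum_jG_j^{2/3}}+\frac{G_k^{1/2}}{\sum_jG_j^{1/2}}\right).$$
For $s=1,\dots,S$:

1. Put $\Delta_s=2^{-s}\Delta$, $i_s=S-s+1$ and $\Lambda_s=2+\Lambda/S+\Lambda/i_s^4$.
2. Put $\gamma_k=\lambda_k\Delta_s/(w_kL_k^2)$ and $H_s=\sum_if_i/n+\sum_kw_kM_{r_k}^{\gamma_k}$, with $\phi=0$.
3. Group each family by Lemma 4, with parameter $\Lambda_s$.
4. Run Algorithm 1 on $H_s$ from the current point, repeating until it does not abort. Take its output as the current point.

In the *composite variant*, we keep $\phi=w_1r_1$ unsmoothed, and compute the $\lambda_k$ from the indices $k\ge2$.

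**Theorem 2 (Adaptive MC-SVRG).** *Let Assumptions 1–3 hold, let $\delta\in[0,1/3]$, and let $\Lambda=\ln(1/\delta)$. The output $x$ of Algorithm 2 always satisfies $F(x)-F^*\le\epsilon$. With probability at least $1-\delta$, it makes at most*
$$\mathcal O\Big(nS+D^2\,\Psi_\Lambda\big(\sqrt{n\kappa}\,S,\ n\sqrt\kappa\,S\big)\Big)\tag{12}$$
*gradient calls and at most*
$$\mathcal O\big(KS+D^2\,\Psi_\Lambda(P,P')\big)\tag{13}$$
*proximal calls. For the composite variant, the same holds with $P_-,P'_-$ in place of $P,P'$ and with (12) added to (13).*

*Proof.* By (4), $H_s\le F\le H_s+\Delta_s/2$. Suppose that stage $s$ starts with $F-F^*\le2\Delta_s$. Its initial error for $H_s$ is then at most $5\Delta_s/2$. By Theorem 1, it ends with $F-F^*\le5\Delta_s/16+\Delta_s/2\le\Delta_s$. Accuracy follows by induction.

In Lemma 4, the losses have $U=\sqrt{n\kappa}$ and $U'=n\sqrt\kappa$. The smoothed regularisers have $\kappa_k=G_k^2/(\mu\lambda_k\Delta_s)$. Bounding $\lambda_k$ below by each of its two summands in turn gives
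$$U\le C2^{-i_s/2}P,\qquad U'\le C2^{-i_s/2}P'.\tag{14}$$
If $\delta=0$, no run aborts, and summing (11) proves the bounds.

Let $\delta>0$, and let $R_s$ be the number of aborted runs in stage $s$. Given the earlier stages, $\Pr(R_s\ge t)\le e^{-t\Lambda_s}$. Hence $\mathbb Ee^{\Lambda_sR_s/2}\le1/(1-e^{-1})<e$. By Markov's inequality and a union bound, except with probability $\delta/e+\delta\sum_{i\ge1}e^{-2i}<\delta$,
$$\sum_s\Lambda_sR_s\le2(S+\Lambda+1),\qquad R_s\le\frac{\Lambda+2i_s}{\Lambda_s}\le2i_s^4\quad\text{for all }s.$$
Since $\Lambda_s\ge(S+\Lambda)/S$, the first inequality gives
$$\sum_s(1+R_s)\le5S,\qquad\sum_s(1+R_s)\Lambda_s^{1/3}\le C(S+S^{2/3}\Lambda^{1/3}).$$
Sum (11) over all runs for the losses, and use $D(n\sqrt\kappa)^{2/3}\le n+D^2\sqrt{n\kappa}$. This gives (12).

For the regularisers, (14) and $\Lambda_s\le4\Lambda$ bound the cost of one run by $\mathcal O(K+2^{-i_s/3}D^2\Psi_\Lambda(P,P'))$. Since $\sum_ii^42^{-i/3}<\infty$, we get (13).

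In the composite variant, each run makes at most $2T$ further proximal calls. The number $T$ is at most the sum of the bounds (11) for the two families. □

By strong convexity, the output is also within squared distance $2\epsilon/\mu$ of the minimizer. At the price of one more logarithm, $\delta$ need not be specified.

**Corollary 1.** *There is an algorithm that does not take $\delta$ as input, always returns an $\epsilon$-accurate point, and has the following property. For every $\delta\in[0,1/3]$, with probability at least $1-\delta$, its two counts are at most $\mathcal O(D)$ times (12) and (13).*

*Proof.* Regard (12) and (13), with their constants, as functions of $\Lambda\ge\ln3$. They are continuous, nondecreasing and eventually constant. Over this range they grow by factors of at most $\sqrt n$ and $\sqrt K$.

Start at $\ln 3$, and repeatedly pass to the largest $\Lambda$ at which neither bound has more than doubled. This reaches $\infty$ within $\mathcal O(D)$ steps. Run Algorithm 2 for these values in turn, stopping each run when it would exceed a bound, until one run finishes. For a given $\delta$, the first value that is at least $\ln(1/\delta)$ succeeds with probability at least $1-\delta$. Its bounds are at most twice those for $\delta$. □

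## Lower Bounds

The *complexity at level $\delta$* of one of the two oracles is the least $T$ with the following property. In every dimension, some randomized algorithm finds an $\epsilon$-accurate point within $T$ calls to that oracle, with probability at least $1-\delta$ on every instance. Calls to the other oracle are free, and query points are unrestricted.

We adapt the randomly rotated chains with flat regions of Woodworth and Srebro (2016). They place a link in half of the terms against deterministic methods, and in one term against randomized methods. We place it in $b$ random terms and choose $b$ according to $\delta$. A norm term handles distant queries, in the spirit of the wall function of Bubeck et al. (2019).

Fix $N\ge2$, a chain length $m'$, a number $\theta>0$, and an integer $1\le b\le\lceil N/24\rceil$. The starting point is $0$. Let $v_0$ be a fixed unit vector, and let $v_1,\dots,v_{m'}$ be a uniformly random orthonormal system orthogonal to it. Put
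$$\chi(x)=\sqrt{1+\|x\|^2},\qquad s_j(x)=\langle v_{j-1}-v_j,x\rangle-\theta\chi(x).$$

Take two disjoint sets of $\lfloor N/2\rfloor$ indices, one for odd $j$ and one for even $j$. For $j=1,\dots,m'$ in turn, choose a uniformly random $b$-subset $\mathcal K_j$ of the appropriate set, excluding the indices already used $\lceil2m'b/\lfloor N/2\rfloor\rceil$ times. At most half of the set is excluded, so at least $N/6$ indices are available. Define
$$H_k=H_0+\sum_{j:\,k\in\mathcal K_j}\psi(s_j),\qquad k=1,\dots,N.\tag{15}$$
Here $H_0$ is nonrandom, $\psi$ vanishes on $(-\infty,0]$, and every truncation of (15) to an initial range of $j$ is assumed convex. By parity, the vectors $v_{j-1}-v_j$ occurring in one $H_k$ are orthogonal.

**Lemma 5.** *Let $Q\ge\sqrt N$ and $\delta\in(0,1/3]$. One can choose $b$ so that $m=\lfloor Q\sqrt{b/N}\rfloor$ satisfies $mN=\Omega(\Psi_\Lambda(\sqrt NQ,NQ))$ and the following holds. For every $m'\ge m$, every $\theta>0$ and all large $d$, an algorithm making at most $mN/48$ gradient or proximal calls to (15) outputs, with probability greater than $\delta$, a point with*
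$$|\langle v_j,x\rangle|\le\theta\|x\|\qquad(m\le j\le m').\tag{16}$$

*Proof.* Consider a simulated oracle with a level $J$, initially $0$. On a query to term $k$, it first increases $J$ by one if $k\in\mathcal K_{J+1}$. It then answers for (15) truncated to $j\le J$. By parity, every omitted link has $j\ge J+2$.

Let $u$ be the query point of a gradient call, the point returned by a proximal call, or the final output. Given the index sets, the simulated history and $v_0,\dots,v_J$, the remaining vectors are uniformly distributed in the orthogonal complement. By Chebyshev's inequality, $|\langle v_j,u\rangle|\le\theta\|u\|/2$ for all $j>J$, except with probability $4m'/(\theta^2(d-m'))$. In that case every omitted $s_j$ is negative near $u$, so the true and truncated terms agree near $u$. The true answer is then the simulated one. For a proximal call, this uses that a local minimizer of a convex function is global.

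Thus, with probability tending to one as $d\to\infty$, the two runs coincide, and (16) holds if the final level is below $m$. It remains to bound the speed of the simulation.

Until $\mathcal K_j$ is hit, the answers at level $j-1$ do not depend on $\mathcal K_j$. Call link $j$ *slow* if the first $t=\lfloor N/24\rfloor$ queries at that level miss $\mathcal K_j$. We append dummy queries if the algorithm stops. A slow link takes more than $N/24$ queries. If $t=0$, every link is slow. Otherwise $b\le N/12$, and the conditional probability of being slow is at least
$$(1-8b/N)^t\ge e^{-16bt/N}\ge e^{-b}.$$
For $b=1$ it is at least $1-6t/N\ge3/4$.

Hence the final level is below $m$ with probability at least $e^{-mb}$. For $b=1$ this probability is also at least $1/2$, by Markov's inequality applied to the number of links among the first $m$ that are not slow.

Put $b_*=(\Lambda\sqrt N/(2Q))^{2/3}$. If $b_*<1$, take $b=1$. Otherwise take $b=\min\{\lfloor b_*\rfloor,\lceil N/24\rceil\}$, so that $mb\le\Lambda/2$. In both cases the probability exceeds $\delta$, and
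$$mN\ge\tfrac12Q\sqrt{Nb}=\Omega\big(\Psi_\Lambda(\sqrt NQ,NQ)\big).\qquad\square$$

**Theorem 3.** *Let $\delta\in[0,1/3]$ and $\Delta\ge100\epsilon$.*

*(a) If $K\ge2$ and $\epsilon\le G_K^2/(81\mu K)$, the proximal complexity at level $\delta$ is $\Omega\big(\Psi_\Lambda(P_-,P'_-)/\ln^2K\big)$.*

*(b) If $n\ge2$ and $\kappa\ge36n$, the gradient complexity at level $\delta$ is $\Omega\big(\Psi_\Lambda(\sqrt{n\kappa}\,S,n\sqrt\kappa\,S)\big)$.*

*Proof.* The case $\delta=0$ follows by taking $\delta>0$ small. By averaging, it suffices to exhibit a hard random instance.

(a) Fix $2\le N\le K$, and put $Q=NG_N/(9\sqrt{\mu\epsilon})\ge N^{3/2}$. Take $b,m$ from Lemma 5 and $m'=m$, and note that $m\ge N$. Let
$$a=G_N\sqrt{N/(16mb)},\qquad\alpha=ab,\qquad H_0=am\theta\chi,\qquad\psi(t)=at_+.$$
Set $f_i(x)=\frac\mu2\|x\|^2-\alpha\langle v_0,x\rangle$, which reveals nothing random. Set $w_kr_k=H_k$ for $k\le N$ and $r_k=0$ otherwise.

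The functions $H_k$ and their truncations are convex, since $\theta\chi+(s_j)_+$ is a maximum of convex functions. Each index lies in at most $7mb/N$ of the sets $\mathcal K_j$. So $H_k$ has Lipschitz constant at most $a(\sqrt{14mb/N}+m\theta)$, which is at most $G_N$ for small $\theta$.

Write $x_j=\langle v_j,x\rangle$. At $\theta=0$,
$$F(x)=\frac\mu2\|x\|^2-\alpha x_0+\alpha\sum_{j=1}^m(x_{j-1}-x_j)_+\ge\frac\mu2\|x\|^2-\frac\alpha{m+1}\sum_{j=0}^mx_j,$$
with equality when all the $x_j$ agree. Its minimum is therefore $-\epsilon_0$, where
$$\epsilon_0=\frac{\alpha^2}{2\mu(m+1)}=\frac{G_N^2Nb}{32\mu m(m+1)}\in\Big[\frac{81}{64}\epsilon,\ \frac{81}{16}\epsilon\Big].$$
As $\theta\to0$, we have $F(0)\to0$ and $F^*\to-\epsilon_0$. So the initial error is at most $\Delta$ for small $\theta$.

Telescoping the $s_j$ gives $F(x)\ge\frac\mu2\|x\|^2-\alpha x_m$. Under (16), this is at least $-\alpha^2\theta^2/(2\mu)$. Such a point is not $\epsilon$-accurate when $\theta$ is small. By Lemma 5, the complexity is $\Omega(\Psi_\Lambda(\sqrt NQ,NQ))$.

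Finally, $\sum_{k\ge2}G_k^p\le(\ln K)\max_{N\ge2}NG_N^p$. The maximizing $N$ for $p=2/3$ gives $\sqrt NQ\ge P_-/(9\ln^{3/2}K)$. The maximizing $N$ for $p=1/2$ gives $NQ\ge P'_-/(9\ln^2K)$. The larger of the two resulting bounds proves (a).

(b) Take $N=n$ and $Q=\frac16\sqrt\kappa\ln\frac\Delta{32\epsilon}\ge\sqrt n$, with $b,m$ from Lemma 5. Set $r_k=0$ and $f_i=H_i$, where
$$H_0(x)=\mu\|x\|^2-\alpha\langle v_0,x\rangle,\qquad\psi(t)=\frac L8t_+^2.$$
We have $(s_j)_+\le2\chi$ and $\|\nabla^2\chi\|\le1/\chi$. So, almost everywhere, the Hessian of each $f_i$ and of each truncation has its eigenvalues in $[2\mu,2\mu+L/2]$, up to an error that vanishes uniformly as $\theta\to0$. Assumptions 1 and 2 hold for small $\theta$.

At $\theta=0$, with $\tau=\kappa b/(8n)$,
$$F(x)=\mu\|x\|^2-\alpha x_0+\mu\tau\sum_{j=1}^{m'}(x_{j-1}-x_j)_+^2.$$
Let $q\in(0,1)$ solve $q+1/q=2+1/\tau$. Then $q\ge e^{-1/\sqrt\tau}$, and so $q^{2m}\ge32\epsilon/\Delta$. Put
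$$x_j^*=t(q^j+q^{2m'+1-j}),\qquad\mu t^2=\frac{\Delta(1-q)}4,\qquad\alpha=2\mu\sum_{j=0}^{m'}x_j^*,$$
with $t>0$. The $x_j^*$ decrease and satisfy the stationarity equations, so they give the minimizer. The initial error is $\alpha x_0^*/2\le2\mu t^2/(1-q)=\Delta/2$.

For large $m'$, every point with $x_j=0$ for all $j\ge m$ has error at least
$$\mu\sum_{j=m}^{m'}(x_j^*)^2\ge\frac{\Delta q^{2m}}{16}\ge2\epsilon.$$
Now let $\theta\to0$. The objectives converge locally uniformly, and their $\epsilon$-accurate points stay bounded by strong convexity. Hence, for small $\theta$, the initial error is at most $\Delta$ and no point satisfying (16) is $\epsilon$-accurate. Since $Q=\Omega(\sqrt\kappa S)$, Lemma 5 proves (b). □

For fixed problem constants, $KS$ and (12) grow only logarithmically in $1/\epsilon$, uniformly in $\delta$, while $P_-$ grows as $\epsilon^{-1/2}$. Theorems 2 and 3 therefore give the following.

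**Corollary 2.** *Fix $n$, $K\ge2$, $L$, $\mu$, $\Delta$, and any weights and Lipschitz constants. For all sufficiently small $\epsilon$, uniformly in $\delta\in[0,1/3]$, the proximal complexity of (1) is*
$$\min\{P'_-,\ P_-+(P'_-)^{2/3}\ln^{1/3}(1/\delta)\},$$
*up to a factor $\mathcal O(\log^2(n+K))$ in either direction. The composite variant of Algorithm 2 attains the upper bound. If $n\ge2$ and $\kappa\ge36n$, its gradient count is simultaneously optimal up to a factor $\mathcal O(\log^2(n+K))$.*

## Conclusion

Under the assumptions of Liu et al. (2019), we obtained a method that is always accurate and whose gradient and proximal counts are separately controlled at every confidence level. For small $\epsilon$, the proximal complexity is determined by two quasi-norms of the weighted Lipschitz constants and the cube root of $\log(1/\delta)$. We have not removed the powers of $\log(n+K)$. The lower bounds require high dimension, and they leave open the cases of moderate accuracy and of $\kappa<36n$.
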